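# Hardness and additive approximation of the Quadratic Cycle Cover Problem in terms of the four-point defect

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quadratic Cycle Cover Problem; Reload costs; Hardness of approximation; Tree metrics; Perfect matching polytope

**Abstract.** In the Quadratic Cycle Cover Problem (QCCP), the $n$ nodes of a graph have to be covered by disjoint cycles, and each pair of consecutive edges incurs a cost. The problem is NP-complete. We determine how its hardness depends on the costs. The relevant parameter is the *defect* $\delta$, the largest amount by which the costs at one node violate the four-point condition of tree metrics. For all instances with finite defect, we give a deterministic polynomial-time algorithm with additive error at most $64\delta n$, regardless of the degrees and of the size of the costs. Conversely, there is an absolute constant $\varepsilon>0$ such that, for every fixed reload cost matrix with defect $0<\delta<\infty$, achieving the error $\varepsilon\delta n$ is NP-hard, even on graphs of maximum degree four. If the defect of the matrix is infinite, deciding feasibility is NP-complete. The results hold for undirected and directed graphs. In the directed case, matrix entries that cannot occur on a cycle of finite cost are discarded first.

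## 1. Introduction

Given a graph, the *Cycle Cover Problem* (CCP) asks for node-disjoint cycles of minimal total weight that together visit all nodes. It is solvable in polynomial time by matching algorithms. In the *Quadratic Cycle Cover Problem* (QCCP), the costs belong to pairs of consecutive edges. The QCCP is the natural relaxation of the Quadratic Traveling Salesman Problem, which Fischer, Fischer, Jäger, Keilwagen, Molitor and Grosse [14] studied for the recognition of binding sites in DNA sequences. They proved by a reduction from SAT that the decision version of the QCCP is NP-complete [14, Theorem 4.1].

Several special cases are known to be hard. These include turning angles in the plane [2] and turn costs in grid graphs [13]. Another one is that of *reload costs*, where the edges are colored and a matrix gives the cost of each pair of colors. Galbiati, Gualandi and Maffioli [16] proved NP-hardness for two colors. Baste, Gözüpek, Shalom and Thilikos [4] strengthened this to maximum degree four and solved maximum degree three in polynomial time. De Meijer and Sotirov [8] showed that the QCCP has no constant-factor approximation unless P = NP, and gave conditions under which an instance is equivalent to a linear one. For forbidden transitions, that is, costs in $\{0,\infty\}$, there are classifications by Kratochvíl and Poljak [20] and by Dvořák [10]. These results do not say how close one can get to the optimum for a given cost structure.

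We answer this question up to an absolute constant factor for every reload cost matrix. Four edges at a node can be split into two pairs in three ways, which gives three sums of costs. The *defect* $\delta$ is the largest difference that occurs between the smallest and the second smallest of these sums. We prove two statements.

- Every reload cost matrix with positive defect makes the QCCP NP-hard. If the defect is finite, even the additive error $\varepsilon\delta n$ is NP-hard to achieve, where $\varepsilon>0$ does not depend on the matrix (Theorem 4.1). For directed graphs, entries that cannot occur on a cycle of finite cost are discarded first.
- Every instance with finite defect, with or without colors, can be solved in polynomial time up to the additive error $64\delta n$ (Theorem 4.2).

The first statement implies Theorem 4.1 of [14]. The second shows that it is best possible apart from the constant, unless P = NP. To our knowledge, neither bound was known before.

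Most of the work goes into the algorithm, which builds on several known ideas. Costs with defect zero are, up to sign, valuated matroids of rank two [9], and their tree structure is classical [6,19]. We handle them by a gadget in the style of Tutte [25], for which we claim no novelty. For positive defect we fit a tree to a fractional solution, following the embeddings with constant average distortion of Abraham, Bartal and Neiman [1]. We then either round this solution or cut it off, as in [7]. The rounding belongs to the family of iterated rounding methods [3,5] and needs faces of large dimension. The use of the face dimension of the perfect matching polytope to control entropy is due to [21]. Our matching graph may have far more than $n$ nodes, so we prove a dimension bound that does not depend on its size.

Section 2 explains why a fixed approximation of the costs does not suffice. Section 3 contains the definitions. In Section 4 we state the results and treat defect zero. The algorithm is developed in Section 5, and Section 6 lists open questions. The hardness proof is given in the Appendix.

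## 2. Motivation from tree metrics

The four-point condition characterizes tree metrics [6], and its relaxation by an additive constant defines hyperbolic spaces in the sense of Gromov [17]. The defect is the same notion for costs, with the sign reversed. A hyperbolic space on $d$ points can be approximated by a tree with additive error $O(\delta\log d)$ [17]. This suggests replacing the costs at each node by costs of defect zero, which leads to a total error of order $\delta n\log d$ for maximum degree $d$.

The logarithm in such a replacement is unavoidable, as the following standard example shows. All logarithms in this paper are binary. Label the edges at a node by $1,\dots,d$ and $2d$, and let $c(i,j)=-\log|i-j|$. For $i<j<k<l$ we have
$$(k-i)(l-j)=(j-i)(l-k)+(l-i)(k-j),$$
so the defect is at most $1$. Suppose that $t$ has defect zero and $|t-c|\le\eta$. Then $h(i,j)=t(i,j)-t(i,2d)-t(j,2d)$ satisfies $h(i,k)\ge\min\{h(i,j),h(j,k)\}$. Hence $h(1,d)\ge\min_{i<d}h(i,i+1)$, which gives $6\eta\ge\log(d-1)-2$.

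We will therefore use trees that are accurate only on average with respect to a fractional solution, and change them whenever this solution changes.

## 3. Problem description

### 3.1. Notations

Let $G=(V,E)$ be a graph with $n$ nodes and without loops. Parallel edges are allowed. For $F\subseteq E$, let $F_v$ be the set of edges of $F$ at the node $v$, and let $\chi^F$ be the incidence vector of $F$. For $x\in\mathbb R^E$ we write $x(F)=\sum_{e\in F}x_e$.

A *cycle cover* is a set $F\subseteq E$ with $|F_v|=2$ for all $v$. It has exactly $n$ edges. Each node $v$ has a cost function $c_v$ that assigns a value $c_v(e,f)\in\mathbb Q\cup\{\infty\}$ to each unordered pair of distinct edges in $E_v$. The QCCP reads
$$\text{minimize } c(F):=\sum_{v\in V}c_v(F_v)\quad\text{subject to } F \text{ is a cycle cover of } G.$$
We denote the optimal value by $\mathrm{opt}$ and put $\mathrm{opt}=\infty$ if there is no cycle cover.

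The directed problem is a special case. We forget the orientation and assign the cost $\infty$ to each pair of entering arcs and each pair of leaving arcs.

For distinct $e_1,e_2,e_3,e_4\in E_v$, let $s_1\le s_2\le s_3$ be the three sums
$$c_v(e_1,e_2)+c_v(e_3,e_4),\qquad c_v(e_1,e_3)+c_v(e_2,e_4),\qquad c_v(e_1,e_4)+c_v(e_2,e_3) \tag{1}$$
in sorted order. The *defect* $\delta(c)$ is the maximum of $s_2-s_1$ over all nodes and all such quadruples. Here $\infty-\infty:=0$, and $\delta(c):=0$ if there is no quadruple. Adding linear edge costs does not change the defect.

**Remark 3.1.** Two antiparallel arcs may form a cycle, as in [8]. In [14], costs are defined only for three distinct nodes. This amounts to giving such cycles infinite cost, which can make the defect infinite. Our hardness results hold under both conventions, since the graphs in Theorem 4.1 have no parallel or antiparallel arcs. For simple undirected graphs the conventions agree.

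### 3.2. Reload costs

Let $C$ be a finite set of colors and $R\in(\mathbb Q\cup\{\infty\})^{C\times C}$. An instance of QCCP$(R)$ is a graph, not necessarily complete, whose edges have colors in $C$.

In the *undirected* version, $R$ is symmetric, and a pair of edges with colors $a,b$ costs $R(a,b)$. The defect $\delta(R)$ is defined as in (1), with $R$ in place of $c_v$ and with four colors that need not be distinct.

In the *directed* version, entering a node with color $a$ and leaving it with color $b$ costs $R(a,b)$. The finite entries of $R$ form a digraph on $C$. An entry that lies on no closed walk of this digraph cannot occur in a cycle cover of finite cost, so it may be changed to $\infty$. We always assume that this has been done. Then we put
$$\delta(R):=\max_{a_1,\dots,a_4\in C}\bigl|\bigl(R(a_1,a_2)+R(a_3,a_4)\bigr)-\bigl(R(a_1,a_4)+R(a_3,a_2)\bigr)\bigr|.$$

In both versions we call $R$ a *reload matrix*. Every instance of QCCP$(R)$ satisfies $\delta(c)\le\delta(R)$.

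## 4. Basic results

### 4.1. Complexity results

The following theorem is proved in the Appendix.

**Theorem 4.1.** *There is an absolute constant $\varepsilon>0$ such that the following holds for every undirected or directed reload matrix $R$, even if the underlying graph is simple and has maximum degree at most four.*

1. *If $0<\delta(R)<\infty$, then, given an instance of QCCP$(R)$ and $K\in\mathbb Q$, it is NP-hard to distinguish $\mathrm{opt}\le K$ from $\mathrm{opt}>K+\varepsilon\delta(R)n$.*
2. *If $\delta(R)=\infty$, it is NP-complete to decide whether an instance of QCCP$(R)$ has $\mathrm{opt}<\infty$.*

The corresponding upper bound is proved in Section 5.

**Theorem 4.2.** *There is a deterministic polynomial-time algorithm that, given any QCCP instance with $\delta(c)<\infty$, either correctly reports $\mathrm{opt}=\infty$ or returns a cycle cover $F$ of finite cost with*
$$c(F)\le\mathrm{opt}+64\,\delta(c)\,n .$$

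For $\delta(R)<\infty$, let $\alpha(R)$ be the infimum of all $\alpha\ge0$ such that some polynomial-time algorithm achieves the additive error $\alpha n$ on all instances of QCCP$(R)$ with finite optimum. The two theorems give the following classification.

**Corollary 4.3.** *Assume $\mathrm P\ne\mathrm{NP}$. Every reload matrix $R$ with finite defect satisfies*
$$\varepsilon\,\delta(R)\le\alpha(R)\le64\,\delta(R).$$
*For an arbitrary reload matrix $R$, the problem QCCP$(R)$ is solvable in polynomial time if and only if $\delta(R)=0$.*

For matrices with finite entries, the condition $\delta(R)=0$ has a simple meaning. In the undirected version it says that $R(a,a)+R(b,b)-2R(a,b)$ is a tree pseudometric on $C$ [6]. In the directed version it says that $R(a,b)=p_a+q_b$ for some vectors $p,q$.

**Remark 4.4.** Take two colors, with cost $0$ for equal colors and cost $1$ otherwise. Then $\delta(R)=2$, and the construction in the Appendix has $K=0$. Add all missing edges or arcs, and let a pair containing $j\ge1$ new ones cost $jn$. This preserves the gap. In the undirected case the defect remains at most $2$, so the order $\delta n$ in Theorem 4.2 is optimal already for complete graphs with finite costs. The directed case gives [14, Theorem 4.1]. The degree bound in Theorem 4.1 cannot be lowered unless P = NP, since instances of maximum degree three have defect zero.

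### 4.2. A normal form for the costs

We say that the costs are in *$\delta$-normal form* if they are given as
$$c_v(e,f)=m_v(e)+m_v(f)+g_v(e,f)$$
with finite rational $m_v$ and $g_v$ such that
$$g_v(e,h)\ge\min\{g_v(e,f),g_v(f,h)\}-\delta\qquad\text{for distinct } e,f,h\in E_v. \tag{2}$$

**Lemma 4.5.** *To prove Theorem 4.2, it suffices to achieve the additive error $64\delta n$ in polynomial time for costs in $\delta$-normal form on graphs that have a cycle cover.*

**Proof.** Let $\delta=\delta(c)$. Repeatedly delete any edge that, at one of its ends, belongs to no pair of finite cost. If the remaining graph has no cycle cover, which can be tested by matching [25], then $\mathrm{opt}=\infty$. Otherwise put $m_v(e)=\min_{f\ne e}c_v(e,f)$, which is finite, and $g_v(e,f)=c_v(e,f)-m_v(e)-m_v(f)$.

We omit the index $v$. Inequality (2) is equivalent to
$$c(e,h)+m(f)\ge\min\{c(e,f)+m(h),\;c(f,h)+m(e)\}-\delta .$$
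Choose $f'$ with $m(f)=c(f,f')$. If $f'=e$, the left side is at least $m(h)+c(e,f)$. The case $f'=h$ is symmetric. In the remaining case, the definition of the defect gives
$$c(e,h)+c(f,f')\ge\min\{c(e,f)+c(h,f'),\;c(f,h)+c(e,f')\}-\delta,$$
and (2) follows.

Let $\Gamma$ be the largest absolute value of a finite value of any $m_v$ or $g_v$, and let $\Lambda=(6\Gamma+64\delta+1)n$. Replace each $g_v$ by $\min\{g_v,\Lambda\}$. This preserves (2) and changes only infinite values. A cover that had finite cost costs at most $3\Gamma n$. Every other cover now costs at least $\Lambda-3\Gamma n>3\Gamma n+64\delta n$. So a cover within $64\delta n$ of the new optimum has finite original cost whenever $\mathrm{opt}<\infty$. □

### 4.3. Polynomial reduction from tree costs to perfect matching

A family of sets is *laminar* if any two members are disjoint or nested. We call $t=(t_v)_{v\in V}$ a *tree cost* if it is given as
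$$t_v(e,f)=p_v(e)+p_v(f)+\sum_{L\in\mathcal L_v:\;e,f\in L}\lambda_{v,L}, \tag{3}$$
where $\mathcal L_v$ is a laminar family on $E_v$, all numbers are rational, and $\lambda_{v,L}\ge0$. For $w\in\mathbb Q^E$, the function $t(F)-w(F)$ is again a tree cost, obtained by subtracting $w_e/2$ from $p_v(e)$ at both ends of $e$. We denote it by $t-w$.

Costs in $0$-normal form are tree costs. Indeed, let $s_1<\dots<s_k$ be the values of $g_v$. By (2), the relation "$e=f$ or $g_v(e,f)\ge s_j$" is an equivalence relation. The classes of these relations form a laminar family. We add the weight $s_j-s_{j-1}$ to each class of the $j$-th relation for $j\ge2$, and put $p_v=m_v+s_1/2$.

**Lemma 4.6.** *Let $t$ be a tree cost on a graph $G$ that has a cycle cover. In polynomial time one can construct a weighted graph $H$ with node set $A\mathbin{\dot\cup}B$ such that*

1. *$B$ is independent, $|A|-|B|=2n$, and the edges within $A$ are identified with $E$;*
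2. *the $t$-optimal cycle covers are exactly the sets $M\cap E$, where $M$ is a perfect matching of minimal weight in $H$.*

**Proof.** We may assume that $\mathcal L_v$ contains $E_v$ and all singletons. It then forms a tree with root $E_v$.

For $L\in\mathcal L_v$ and $1\le i\le\min\{2,|L|\}$, create a node $a_{v,L,i}\in A$. If $L\ne E_v$, also create a node $b_{v,L,i}\in B$. Join it to $a_{v,L,i}$ with weight $0$. Join it also to both $A$-nodes of the parent of $L$, with weight $0$ if $i=1$ and weight $\lambda_{v,L}$ if $i=2$. Finally, each edge $e=uv$ of $G$ joins $a_{u,\{e\},1}$ and $a_{v,\{e\},1}$ with weight $p_u(e)+p_v(e)$. The first statement is clear.

Let $M$ be a perfect matching and $F=M\cap E$. Call $a_{v,L,i}$ *busy* if it is not matched to $b_{v,L,i}$. In particular, both nodes of a root are busy. The node of a singleton $\{e\}$ is busy if and only if $e\in F$. The busy nodes of a larger set are matched bijectively to the $B$-nodes that belong to busy nodes of its children. By induction, $L$ has $|F\cap L|$ busy nodes. Hence $F$ is a cycle cover, and $M$ has weight at least $t(F)$.

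Conversely, a cycle cover $F$ extends to a perfect matching of weight $t(F)$ in which the first $|F\cap L|$ nodes of each $L$ are busy. □

Together with the weighted matching algorithm [11], this proves Theorem 4.2 for $\delta(c)=0$.

## 5. Approximation algorithm for QCCP

By Lemma 4.5 and scaling, we assume from now on that $G$ has a cycle cover and that $c$ is in $1$-normal form. For a tree cost $t$ we define
$$Q(t):=\operatorname{conv}\{\chi^F: F\text{ is a $t$-optimal cycle cover}\}.$$

We use the following facts from [18, Sections 6.4 and 6.5]. They apply to rational polyhedra that can be described by inequalities of a known polynomial encoding length. Separation and linear optimization are polynomially equivalent, where optimization returns an improving ray in the unbounded case. With a separation oracle one can also find a point or establish emptiness, and compute the affine hull, in polynomial time.

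### 5.1. Dimension of the faces

**Lemma 5.1.** *Let $H$ be a loopless multigraph with node set $A\mathbin{\dot\cup}B$, where $B$ is independent and $|A|-|B|=2r$. Let $E$ be the set of edges within $A$. Let $\mathcal M\neq\emptyset$ be the set of perfect matchings of minimal weight for some weights, and assume that every edge lies in a member of $\mathcal M$. Then*
$$Y:=\{y\in\mathbb R^E: y(M\cap E)\text{ is the same for all }M\in\mathcal M\}$$
*has dimension at most $6r$.*

**Proof.** We use induction on the number of nodes. For a node set $S$, let $\beta(S)=|S\cap A|-|S\cap B|$, and let $\partial S$ be the set of edges with exactly one end in $S$. A matching that covers exactly $S$ contains $\beta(S)/2$ edges of $E$. Call $S$ *tight* if $|M\cap\partial S|=1$ for all $M\in\mathcal M$. Tight sets have odd size, and singletons are tight.

*Case 1: There are tight sets $S\subsetneq S'$ with $\beta(S)=\beta(S')$.*

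Let $T$ be the complement of $S'$. For $M\in\mathcal M$, let $P(M)$ consist of the edges of $M$ that lie neither within $S$ nor within $T$. This matching covers exactly $S'\setminus S$, one node $p\in S$ and one node $q\in T$. Since $\beta(S'\setminus S)=0$, it contains $\beta(\{p,q\})/2$ edges of $E$. So $p$ and $q$ are not both in $B$. Moreover, $P(M)$ contains one edge of $E$ if $p,q\in A$, and none otherwise.

Define $H^*$ on $S\cup T$ by keeping the edges within $S$ and within $T$, and adding one new edge $pq$ for each distinct set $P(M)$. Its weight is the weight of $P(M)$ plus a large constant. Since $|S|$ is odd, every perfect matching of $H^*$ uses a new edge, and those of minimal weight use exactly one. Expanding this edge yields a perfect matching of $H$. Therefore the perfect matchings of minimal weight in $H^*$ correspond exactly to $\mathcal M$. The graph $H^*$ satisfies the assumptions of the lemma with the same $r$ and has fewer nodes.

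Given $y\in Y$, keep its values on the old edges, and assign $y(P(M)\cap E)$ to each new edge within $A$. This maps $Y$ linearly into the corresponding space for $H^*$. The map is injective, because each deleted edge of $E$ is the only edge of $E$ in some $P(M)$. The claim follows by induction.

*Case 2: There are no such sets.*

By Edmonds' description of the perfect matching polytope [11], the affine hull of the incidence vectors of $\mathcal M$ is given by the equations $x(\partial S)=1$ for the tight sets $S$. By uncrossing, the vectors $\chi^{\partial S}$ of all tight sets are spanned by those of any maximal laminar family of tight sets; see [12,24]. Parallel edges only duplicate coordinates of these vectors. Fix such a family, and let $\mathcal S$ consist of its members with more than one node.

We first show $|\mathcal S|\le4r$. Fix $M\in\mathcal M$. For $S\in\mathcal S$, let $M_S$ be the set of edges of $M\cap E$ within $S$, and let $p$ be the node of $S$ that is matched to the outside. Then
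$$\beta(S)=2|M_S|+\beta(\{p\}).$$
Hence $M_S\ne\emptyset$, since otherwise Case 1 applies to $\{p\}\subsetneq S$. The sets $M_S$ thus form a laminar family of nonempty subsets of the $r$-element set $M\cap E$, and at most $2r$ of them are distinct. Members of $\mathcal S$ with the same set $M_S$ intersect, so they are nested and have different values of $\beta$. Only the values $2|M_S|\pm1$ are possible. This gives $|\mathcal S|\le4r$.

Extend each $y\in Y$ by zeros to all edges of $H$. It is then a linear combination of the vectors $\chi^{\partial\{v\}}$ and the vectors $\chi^{\partial S}$ with $S\in\mathcal S$. So the subspace $Y_0$ of all $y\in Y$ of the form $\sum_v\pi_v\chi^{\partial\{v\}}$ has codimension at most $4r$ in $Y$.

For such a vector, $\pi_a=-\pi_b$ holds on every edge $ab$ between $A$ and $B$. Thus $\pi$ is constant on $U\cap A$ for each component $U$ of $H-E$. The vector $y$ is determined by these constants for the components that contain an end of an edge of $E$. For every $M\in\mathcal M$, the number $\beta(U)$ counts the ends of edges of $M\cap E$ in $U$. So $\beta(U)\ge0$ for all components, and $\beta(U)\ge1$ for those just mentioned. As $\sum_U\beta(U)=2r$, we get $\dim Y_0\le2r$. □

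**Corollary 5.2.** *Let $t$ be a tree cost. Linear functions can be optimized over $Q(t)$ in polynomial time. For $z\in Q(t)$, the smallest face of $Q(t)$ containing $z$ has dimension at least $|\operatorname{supp}z|-6n$.*

**Proof.** The face minimizing a rational vector $y$ is $Q(t+\eta y)$ for a sufficiently small $\eta>0$ of polynomial encoding length. So Lemma 4.6 gives the first statement, and it applies to every face. The edges used by the vertices of the smallest face containing $z$ are those in $\operatorname{supp}z$. Delete from the corresponding graph $H$ all edges that lie in no optimal perfect matching. The space $Y$ of Lemma 5.1, with $r=n$, is then the orthogonal complement in $\mathbb R^{\operatorname{supp}z}$ of the direction space of the face. □

### 5.2. Lower bounds by tree costs

We need Frink's chain inequality [15]; see also [23]. Let $\rho$ be a symmetric function that is zero on the diagonal, is positive elsewhere, and satisfies $\rho(e,h)\le2\max\{\rho(e,f),\rho(f,h)\}$. Then every sequence $e_0,\dots,e_k$ satisfies
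$$\rho(e_0,e_k)\le4\sum_{j=1}^k\rho(e_{j-1},e_j). \tag{4}$$

**Lemma 5.3.** *Let $x\in\mathbb Q_+^E$ with $x(E_v)=2$ for all $v$. In polynomial time one can compute a tree cost $t$ such that, for all nodes $v$ and integers $i\ge0$, we have $t_v\le c_v$ and*
$$\sum_{\{e,f\}\subseteq E_v:\;c_v(e,f)-t_v(e,f)\ge i}x_ex_f\;\le\;\min\{2,\,2^{5-i}\}. \tag{5}$$

**Proof.** Fix $v$ and let $\gamma=\lfloor g_v\rfloor$. This function also satisfies (2) with $\delta=1$. Starting with $E_v$, we recursively split every set $X$ with $|X|\ge2$ into two parts.

Let $s=s(X)$ be the minimum of $\gamma$ on $X$, attained at the pair $p,q$. Put $\rho(e,f)=2^{s-\gamma(e,f)}$ for $e\ne f$, and $\rho(e,e)=0$. Then (4) applies, and $\rho(p,q)=1$. The sets $\{f\in X:\rho(p,f)<1/2\}$ and $\{f\in X:\rho(q,f)<1/2\}$ are disjoint. We may assume that the first one has $x$-weight at most $x(X)/2$.

For $S\subseteq X$ and an integer $i\geq 0$, let
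$$N_i(S)=\{f\in X\setminus S:\gamma(e,f)\ge s+i\text{ for some }e\in S\}.$$
Start with $S=\{p\}$. As long as $x(N_i(S))>2^{3-i}x(X)$ for some $i$, add $N_i(S)$ to $S$. There are fewer than $|X|$ steps, and only the values $i=\gamma(e,f)-s$ have to be tested.

The added sets are disjoint, so the numbers $2^{-i}$ of all steps sum to less than $1/8$. Each $f\in S$ is reached from $p$ by a chain with at most one link from each step. Hence (4) gives $\rho(p,f)<1/2$. It follows that $q\notin S$ and $x(X\setminus S)\ge x(X)/2$. We split $X$ into $S$ and $X\setminus S$. By the stopping rule,
$$\sum_{\substack{e\in S,\ f\in X\setminus S\\ \gamma(e,f)\ge s+i}}x_ex_f\le x(S)\,x(N_i(S))\le2^{4-i}\,x(S)\,x(X\setminus S). \tag{6}$$

Each pair $e,f$ is separated by the split of exactly one set $X$. Define
$$t_v(e,f)=m_v(e)+m_v(f)+s(X).$$
Then $t_v\le c_v$. The function $t_v$ has the form (3): put $p_v=m_v+s(E_v)/2$, and give each split set $X\ne E_v$ with parent $X'$ the weight $s(X)-s(X')\ge0$.

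Finally, $c_v(e,f)-t_v(e,f)\ge i$ is equivalent to $\gamma(e,f)\ge s(X)+i$. The products $x(S)\,x(X\setminus S)$ of all splits sum to $\sum_{\{e,f\}\subseteq E_v}x_ex_f\le2$. Summing (6) proves (5). □

### 5.3. Rounding

Inequality (5) controls the error if the two edges at a node are chosen independently. In a convex combination of cycle covers they may be strongly correlated. The next lemma moves to a point of small entropy, where correlations can do little harm. It keeps a quadratic penalty under control along the way.

**Lemma 5.4.** *Let $t$ be a tree cost, let $x\in Q(t)$ be rational, and let $w\in\mathbb Q^E$. Let $W\in\mathbb Q_+^{E\times E}$ be symmetric with zero diagonal. In polynomial time one can compute $z\in Q(t)$ with $\operatorname{supp}z\subseteq\operatorname{supp}x$ and $u\in\mathbb Z_+^E$ such that*
$$W_{ef}\,z_f\le2^{1+u_e+u_f}\qquad\text{for all }e,f\in E, \tag{7}$$
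$$(w+4u)^Tz\le w^Tx+2x^TWx+10n, \tag{8}$$
$$\sum_{e\in\operatorname{supp}z}z_e\log(1/z_e)\le15n. \tag{9}$$

**Proof.** Write $Q=Q(t)$. All points $z\in Q$ satisfy $z(E)=n$. Define
$$W^u_{ef}=2^{-u_e-u_f}W_{ef},\qquad \Psi(z,u)=\left(\tfrac14w+u\right)^Tz+\tfrac12z^TW^uz .$$
We start with $z=x$ and $u=0$.

*Balancing.* To *balance* means to increase $u_e$ by one as long as some $e$ has $(W^uz)_e>2$. Such a step changes $\Psi$ by $z_e-\frac12z_e(W^uz)_e\le0$. It occurs only while $2^{u_e+1}<n\max_fW_{ef}$, so the total number of these steps is polynomial.

*The phases.* Let $J\ge1$ be minimal such that all positive entries of $x$ are at least $2^{-J-1}$. We run phases $j=J,J-1,\dots,1$. In phase $j$, put
$$\theta=2^{-j},\qquad \eta_j=(5/6)^j,\qquad \mu=\eta_j/\theta .$$
First balance. Then fix $u$ and the set $I=\{e:\theta/2\le z_e<\theta\}$ for the rest of the phase. The principal submatrix of $W^u$ on $I$ has row sums at most $4/\theta$.

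For the current point $z$, let $I'=\{e\in I:0<z_e<\theta\}$. Let $D$ be the space of all vectors that are supported on $I'$ and are parallel to the smallest face of $Q$ containing $z$. By Corollary 5.2,
$$\dim D\ge|I'|-6n. \tag{10}$$
Suppose that some nonzero $h\in D$ satisfies $h^TW^uh\le\mu\,h^Th$. Then
$$\psi(z):=\Psi(z,u)-\frac{\mu}{2}\sum_{e\in I}z_e^2$$
is concave on the line $z+\mathbb Rh$. Consider the segment of this line that lies in $Q$ and on which all coordinates in $I$ are at most $\theta$. Move $z$ to an endpoint at which $\psi$ is not larger. The new space $D$ is contained in the old one and does not contain $h$. So after at most $|E|$ moves no such $h$ is left, and the phase ends.

During the moves $\psi$ does not increase. Hence $\Psi$ increases in phase $j$ by at most $\frac\mu2\theta n=\eta_jn/2$. After the last phase we balance once more, which gives (7). Since $\sum_{j\ge1}\eta_j=5$, we have
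$$(w+4u)^Tz\le4\Psi(z,u)\le4\Psi(x,0)+10n,$$
which is (8). Zero coordinates are never changed.

*The entropy.* Consider the end of phase $j$, and let $d=|I'|$. Suppose $d>6n$. We have $h^TW^uh>\mu\,h^Th$ for all nonzero $h\in D$. By (10), the principal submatrix of $W^u$ on $I'$ has at least $d-6n$ eigenvalues larger than $\mu$. By the bound on the row sums, all its eigenvalues are at least $-4/\theta$. Its trace is zero, so $(d-6n)\mu\le24n/\theta$. In all cases we obtain
$$d\le6n\,(1+4/\eta_j).$$

The coordinates in $I'$ are smaller than $2^{-j}$, so no later phase changes them. By induction over the phases, each positive coordinate at the end of phase $j$ is at least $2^{-j}$ or belongs to the final set $I'$ of this or an earlier phase. Thus the final point satisfies
$$\sum_e\sqrt{z_e}\le\sqrt2\,n+6n\sum_{j\ge1}\bigl(1+4(6/5)^j\bigr)2^{-j/2}<151n<2^{15/2}n .$$
Jensen's inequality with the weights $z_e/n$ gives
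$$\sum_{e\in\operatorname{supp}z}z_e\log(1/z_e)\le2n\log\Bigl(\frac1n\sum_e\sqrt{z_e}\Bigr)\le15n .$$

*Running time.* The smallest face of $Q$ containing $z$ has the same affine hull as $Q\cap(2z-Q)$. So $D$ and the endpoints of the segments can be computed by Corollary 5.2 and [18].

The direction space of a face of $Q$ is spanned by $\{0,\pm1\}$-vectors. Hence the basis of $D$ in reduced echelon form has encoding length polynomial in $|E|$. Symmetric Gaussian elimination either shows that $h^TW^uh-\mu\,h^Th$ is positive definite on $D$ or yields a suitable integral vector $h$. The length of $h$ is polynomial in the input, independently of the current point.

A move ends at a bound $z_e\le\theta$ or at a facet $a^Tz\le b$ of the $0/1$-polytope $Q$, where $a$ and $b$ are integral of polynomial length. It multiplies a common denominator of $z$ by $2^j|h_e|$ or by $|a^Th|$. There are at most $J|E|$ moves, so all numbers have polynomial length. □

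### 5.4. The algorithm and its cutting planes

For an integer $\kappa$, let
$$P_\kappa:=\operatorname{conv}\{\chi^F:F\text{ is a cycle cover with }c(F)\le\kappa\}.$$

**Lemma 5.5.** *Given $\kappa$ and $x\in\mathbb Q^E$, one can find in polynomial time either an inequality that is valid for $P_\kappa$ and violated by $x$, or a cycle cover $F$ with $c(F)\le\kappa+63n$.*

**Proof.** If $x$ violates $x\ge0$ or one of the equations $x(E_v)=2$, we return the violated inequality. Otherwise we compute $t$ by Lemma 5.3 and solve the following linear program in the variables $w\in\mathbb R^E$:
$$\text{maximize }w^Tx\quad\text{subject to }w(F)\le t(F)\text{ for all cycle covers }F. \tag{11}$$
It is feasible. It can be solved in polynomial time, because its separation problem is the minimization of the tree cost $t-w$.

If (11) is unbounded, we get a ray $h$ with $h^Tx>0$ and $h(F)\le0$ for all cycle covers. We return $h^Ty\le0$. If an optimal solution has $w^Tx>\kappa$, we return $w^Ty\le\kappa$. This inequality is valid for $P_\kappa$, since $w(F)\le t(F)\le c(F)$.

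It remains to consider an optimal solution with $w^Tx\le\kappa$. By duality, $x$ is a nonnegative combination of vectors $\chi^F$ with $w(F)=t(F)$. The combination is convex, since $x(E)=n=|F|$. Hence the optimal value of $t-w$ is zero, and $x\in Q(t-w)$.

For distinct $e,f\in E_v\cap\operatorname{supp}x$, put
$$W_v(e,f)=2^{\lfloor(c_v(e,f)-t_v(e,f))/2\rfloor-3}.$$
Let $W_v(e,f)=0$ for all other $e,f\in E$, and let $W=\sum_vW_v$. By (5),
$$\sum_{\{e,f\}}W_v(e,f)\,x_ex_f\le\sum_{j\ge0}2^{j-3}\min\{2,2^{5-2j}\}=\frac{11}4 .$$
So $2x^TWx\le11n$. The same estimate shows that the entries of $W$ have polynomial encoding length.

Apply Lemma 5.4 to the tree cost $t-w$ and to $x,w,W$. Put $\ell_e=\lceil\log(1/z_e)\rceil$ on $\operatorname{supp}z$, and $\ell_e=0$ elsewhere. By (9), $\ell^Tz\le16n$. Minimize $w+4u+2\ell$ over the face of $Q(t-w)$ on which all coordinates outside $\operatorname{supp}z$ vanish. This face contains $z$. By (8), we obtain a cycle cover $F\subseteq\operatorname{supp}z$ with $t(F)=w(F)$ and
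$$w(F)+4u(F)+2\ell(F)\le\kappa+11n+10n+32n=\kappa+53n. \tag{12}$$

Let $F_v=\{e,f\}$. Using (7) for both orders of $e$ and $f$, we get
$$c_v(e,f)-t_v(e,f)\le8+2\log W_{ef}\le10+2u_e+2u_f+\ell_e+\ell_f .$$
Each edge of $F$ occurs at two nodes. Summing over $v$ and using (12) gives
$$c(F)\le w(F)+4u(F)+2\ell(F)+10n\le\kappa+63n. \qquad\square$$

**Proof of Theorem 4.2.** For a given $\kappa$, run the ellipsoid algorithm that finds a point of the $0/1$-polytope $P_\kappa$ or establishes that it is empty. Answer its separation queries by Lemma 5.5, and stop as soon as the lemma returns a cycle cover. If the algorithm ends with a point of $P_\kappa$, apply the lemma to this point; it must then return a cycle cover. So in polynomial time we either prove $\mathrm{opt}>\kappa$ or find a cover of cost at most $\kappa+63n$.

Now perform a binary search, starting from trivial integer bounds on the costs. We maintain integers $\kappa_0<\kappa_1$ such that $\mathrm{opt}>\kappa_0$ and a cover of cost at most $\kappa_1+63n$ is known. When $\kappa_1=\kappa_0+1$, this cover costs at most $\mathrm{opt}+64n$. Undoing the scaling and applying Lemma 4.5 completes the proof. □

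**Remark 5.6.** The difficulty lies in the undirected case. In a directed instance in which all pairs of an entering and a leaving arc have finite cost, fix one such pair $e_0,f_0$ at each node. Then $c_v(e,f)$ differs from the linear cost $c_v(e,f_0)+c_v(e_0,f)-c_v(e_0,f_0)$ by at most $\delta(c)$. So one assignment problem gives the error $2\delta(c)n$.

**Remark 5.7.** Let $\rho_v$ be an arbitrary rational metric on $E_v$ for each node $v$. The costs $\lfloor-\log\rho_v\rfloor$ are in $1$-normal form with $m_v=0$. Hence the maximum over all cycle covers of the geometric mean of the values $\rho_v(F_v)$ can be approximated within the constant factor $2^{65}$.

## 6. Summary and future research

We have strengthened the NP-completeness of the QCCP to a quantitative statement about every reload matrix. Unless P = NP, the problem is solvable in polynomial time exactly for defect zero, and for finite defect $\delta$ the best additive error per node lies between $\varepsilon\delta$ and $64\delta$. For infinite defect, feasibility is NP-complete. The upper bound holds for arbitrary costs of finite defect.

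We have not optimized the constants, and the algorithm relies on the ellipsoid method. A combinatorial algorithm with a small constant would be of interest. The tree costs of Lemma 5.3 also give valid lower bounds for tours, so they could be tested within the branch-and-cut method of [14]. Finally, we do not know whether the error $O(\delta n)$ can be replaced by $O(\sum_v\delta_v)$, where $\delta_v$ is the defect at the node $v$.

## Appendix

**Proof of Theorem 4.1.** We use the following result of Petrank [22]. Let $X_1,X_2,X_3$ be disjoint sets of size $N$, and let $T\subseteq X_1\times X_2\times X_3$ be a set of triples in which each element occurs at most three times. There is a constant $0<\varepsilon_0<1$ such that it is NP-hard to distinguish the following cases:

- $T$ contains $N$ pairwise disjoint triples;
- every set of pairwise disjoint triples in $T$ has fewer than $(1-\varepsilon_0)N$ members.

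Put $m=|T|\le3N$. Let $X_4$ be a copy of $X_3$, and extend each triple $(x_1,x_2,x_3)$ by the copy $x_4$ of $x_3$.

Choose colors $a_1,\dots,a_4$ that attain $\delta(R)>0$. Number them so that the smallest sum is
$$\sigma=R(a_1,a_2)+R(a_3,a_4).$$
This sum is finite. In the directed case, $a_1,a_3$ are the entering colors and $a_2,a_4$ are the leaving colors.

*The graph.* There is an *element node* for each element of $X_1\cup\dots\cup X_4$. For each $\tau=(x_1,\dots,x_4)\in T$ there are a *triple node* $\tau$, two *link nodes* $\tau_3,\tau_4$, and the following edges:

- $\tau x_i$ with color $a_i$, for $i=1,2$;
- $\tau\tau_i$ and $\tau_ix_i$ with color $a_i$, for $i=3,4$.

We call the $i$-th edge at $\tau$ its *port $i$*. In the directed case the orientation is
$$x_1\to\tau\to x_2,\qquad\tau_3\to\tau\to\tau_4,\qquad\tau_3\to x_3,\qquad x_4\to\tau_4 .$$

Pair the nodes of $X_1$ with those of $X_2$, the nodes of $X_3$ with those of $X_4$, and each $\tau_3$ with $\tau_4$. In each pair, one node so far has only edges of a color $a$, and the other has only edges of a color $b$, where $\{a,b\}$ is $\{a_1,a_2\}$ or $\{a_3,a_4\}$. We join the two nodes by a path with new inner nodes.

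- In the undirected case the path has two edges. The edge at the node with color $a$ gets color $b$, and the other edge gets color $a$.
- In the directed case one node has only entering arcs, say of color $b$, and the other has only leaving arcs, of color $a$. The path leads from the former to the latter. Its colors $b_1,\dots,b_k$, with $k\ge2$, are chosen so that $R(b,b_1),R(b_1,b_2),\dots,R(b_k,a)$ are finite. This is possible because $a$ and $b$ lie on a common closed walk of finite entries.

If $\delta(R)<\infty$, we take $k=2$ and $b_1=b_2=b$ in the directed case. Indeed, finiteness of $R(p,q)$ and $R(p',q')$ then implies finiteness of $R(p,q')$. Both $a$ and $b$ have a finite entry in their row and in their column, so $R(b,b)$ and $R(b,a)$ are finite.

The underlying graph is simple, has maximum degree at most four, and can be built in polynomial time. If $\delta(R)<\infty$, it has $n=4m+6N\le18N$ nodes.

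*The cost of a cycle cover.* The inner nodes of the paths have degree two, so every cycle cover $F$ contains all path edges. It therefore contains exactly one further edge at each element node and each link node. The total cost at all nodes other than the triple nodes is a finite number $K_0$ that does not depend on $F$.

Let $P_\tau\subseteq\{1,2,3,4\}$ be the pair of ports that $F$ uses at $\tau$. Each of the ports $1,2$ is used at exactly $N$ triple nodes. For $i=3,4$, exactly $N$ link nodes $\tau_i$ use their edge to $X_i$. So each of the ports $3,4$ is used at exactly $m-N$ triple nodes.

Let $\varphi(P)$ be the cost of the pair of ports $P$, and let $\bar P$ be the complementary pair. Call $P$ *bad* if it is neither $\{1,2\}$ nor $\{3,4\}$. Put $\Delta=\delta(R)$ if this value is finite, and let $\Delta>0$ be arbitrary otherwise. Lower the infinite values of $\varphi$ to finite numbers that are large enough to keep
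$$\varphi(P)+\varphi(\bar P)\ge\sigma+\Delta\qquad\text{for all bad }P .$$
Define
$$\omega(P)=\tfrac12\bigl(\varphi(P)-\varphi(\bar P)\bigr),\qquad \xi_i=\tfrac12\sum_{P\ni i}\omega(P).$$
Since $\omega(\bar P)=-\omega(P)$, we have $\omega(\{i,j\})=\xi_i+\xi_j$. By the port counts,
$$\sum_{\tau\in T}\omega(P_\tau)=N\omega(\{1,2\})+(m-N)\,\omega(\{3,4\})$$
holds for every cycle cover. Let $\nu(F)$ be the number of triple nodes with a bad pair, and put
$$K=K_0+N\varphi(\{1,2\})+(m-N)\,\varphi(\{3,4\}).$$
This number does not depend on $\Delta$. Using $\varphi(P)=\frac12\bigl(\varphi(P)+\varphi(\bar P)\bigr)+\omega(P)$, we obtain
$$c(F)\ge K+\tfrac12\Delta\,\nu(F). \tag{13}$$

*The two cases.*

- Suppose that $T$ contains $N$ pairwise disjoint triples. For each of them, take the ports $1,2$ and the edges $\tau_3x_3$ and $\tau_4x_4$. For all other triples, take the ports $3,4$. Together with the paths, this is a cycle cover of cost $K$.
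- Suppose that every set of pairwise disjoint triples has fewer than $(1-\varepsilon_0)N$ members, and let $F$ be a cycle cover. Port $1$ is used $N$ times, so at least $N-\nu(F)$ triples have $P_\tau=\{1,2\}$. For each of them, $F$ contains $\tau x_1$, $\tau x_2$ and $\tau_3x_3$. These triples are therefore pairwise disjoint, and $\nu(F)>\varepsilon_0N$.

If $\delta(R)<\infty$, inequality (13) shows that every cycle cover in the second case costs more than
$$K+\tfrac12\varepsilon_0\,\delta(R)\,N\ge K+\frac{\varepsilon_0}{36}\,\delta(R)\,n .$$
This proves the first statement with $\varepsilon=\varepsilon_0/36$.

If $\delta(R)=\infty$, inequality (13) holds for every $\Delta>0$, so every cycle cover in the second case has infinite cost. A cycle cover of finite cost can be verified in polynomial time, and the second statement follows. □
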